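\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\env}{\mathcal{E}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[A noise floor for multitaper SST]{A noise floor for the multitaper synchrosqueezing transform at fixed bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synchrosqueezing transforms (SSTs) are often averaged over orthonormal windows to suppress noise, and it has been argued that this works because the transforms are independent. We prove a limit on what such averaging can achieve. We take proper complex Gaussian white noise, a fixed resolution parameter, and a frequency away from the ends of the band of integration. For real windows of bounded bandwidth that are, on average, not small at their centre, the coefficient of variation of the averaged SST power is bounded below, whatever the number of windows. For the first $K$ Hermite windows, dilated to a fixed bandwidth, we find the limit as $K\to\infty$: the centred power converges to an explicit nondegenerate quadratic form in the noise. As an application, the resulting test on a fixed frequency grid is asymptotically powerless against tones of amplitude $K^{-1/4}\ll A\ll K^{-1/6}$, although the spectrogram with the same windows detects them with power tending to one.
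\end{abstract}

\maketitle

\section{Introduction}

A time-frequency representation of a noisy time series is useful only if its oscillations can be told apart from the patterns drawn by the noise. Two techniques address this. The synchrosqueezing transform (SST) \cite{DLW,OMP} sharpens the short-time Fourier transform (STFT) by moving each coefficient to the frequency indicated by its phase. Multitapering \cite{Thomson} averages over $K$ orthonormal windows. In white noise their STFT coefficients at a given point are independent, so the averaged spectrogram has relative variance $1/K$.

It is natural to combine the two. Xiao and Flandrin \cite{XF} did so for the reassigned spectrogram. Daubechies, Wang and Wu \cite{DWW} describe the multitaper SST and extend it to an algorithm called ConceFT. They explain why many orthonormal windows might be expected to remove the noise artifacts entirely, the apparent obstacle being the loss of time-frequency concentration. Their theory concerns the reassignment rule averaged over random windows, for a fixed realization of small noise. Recently Abreu and Shirai \cite{AS} proved a uniform law of large numbers and a functional central limit theorem for the Hermite multitaper \emph{spectrogram} of white noise, partly as a rationale for these algorithms. For the robustness and the bootstrap of SST, see \cite{Yang,WZ}.

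Sourisseau, Wu and Zhou \cite{SWZ} initiated the study of the distribution of SST in Gaussian noise. In the subsection ``Multitaper SST'' of their supplement, they argue from independence of the STFT coefficients of two Hermite windows to independence of the two SSTs, and present this as the justification of multitapering. This paper determines how far that justification can be taken. We know of no earlier lower bound or limit theorem for the multitaper SST.

A simple example shows that the inference needs care. Let $\hat h$ have compact support and put $h_k(s)=h(s)e^{2\pi ikLs}$. For large $L$ these windows have disjoint spectra, so at any one point their STFT coefficients and time derivatives are independent from window to window. However, modulating a window only translates the STFT and the reassignment rule along the frequency axis, and SST integrates over that axis. When the integral is over $\RR$, all these SSTs are \emph{identical}.

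We show that a fixed share of this redundancy persists for real windows, including Hermite windows. The noise is proper complex white noise, and the resolution $\alpha$ is fixed unless stated otherwise.
\begin{enumerate}
\item Take any number of real windows of bounded bandwidth that are, on average, not small at their centre. Away from the ends of the band of integration, the standard deviation of the multitaper SST of noise is at least a constant times its gain on a clean tone (Theorem~\ref{thm:floor}). For the complex-valued average with the real-valued reassignment rule, integrated over $\RR$, the constant is explicit and uniform in $\alpha\le1$.
\item For $K$ Hermite windows dilated to a fixed bandwidth, the fluctuations have explicit nondegenerate limits as $K\to\infty$. SSTs whose indices differ by a small multiple of $K$ remain correlated (Theorem~\ref{thm:limit}).
\item For these windows, the amplitude needed to detect a tone with the multitaper SST exceeds that needed with the multitaper spectrogram by a power of $K$ (Theorem~\ref{thm:test}).
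\end{enumerate}
We do not decide whether the particular pair of SSTs named in \cite{SWZ} is independent. What we disprove is the inference, and the variance reduction it was meant to explain. Section~\ref{sec:disc} says what carries over to the real-valued noise of \cite{SWZ}.

The proofs face two difficulties. The first is that the lower bound must hold without any knowledge of the joint law of the SSTs. We construct one short burst of finite energy that moves the mean of every well-centred window's SST at once, and then change measure as in the Chapman--Robbins inequality \cite{CR}. This needs a stability estimate that survives the infinite variance of the reassignment rule. The second is to separate what averaging removes from what it keeps. We use Hermite expansions and diagrams in the manner of Breuer and Major \cite{BM}, together with a decorrelation estimate that is uniform over all frequency lags.

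Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:quot} studies its integrand, and Section~\ref{sec:model} sets out the model. The main results are in Section~\ref{sec:main} and the application is in Section~\ref{sec:test}. All proofs are in the appendices. We write $e_\eta(s)=e^{2\pi i\eta s}$ and $\hat h(\eta)=\int he_{-\eta}$. Positive constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on the kernel $g$ and the bandwidth bound $B$ introduced below.

\section{A summary of the multitaper SST algorithm}\label{sec:alg}

From now on a \emph{window} is a real Schwartz function $h$ with $\|h\|_2=1$. Its \emph{bandwidth} is $\sigma=\|h'\|_2/2\pi$, and we put $\tilde h=h'/\|h'\|_2$. We work at time $0$. For an observation $X$, set
\[
V(\eta)=X(he_{-\eta}),\qquad W(\eta)=-\frac{1}{2\pi i}X(h'e_{-\eta})=i\sigma X(\tilde he_{-\eta}).
\]
Then $V$ is the STFT, and the reassignment rule $\partial_tV/(2\pi iV)$ equals $\eta+W/V$. Given an interval $I$ of positive length, such as $\RR$ or $(0,\infty)$, the SST at frequency $\xi$ is
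\begin{equation}\label{eq:sst}
S^{(h)}_X(\xi)=\int_IF_{\xi-\eta}\big(V(\eta),W(\eta)\big)\,d\eta,\qquad F_u(v,w)=v\,g\Big(u-\frac wv\Big),
\end{equation}
with $F_u(0,w)=0$. The kernel is one of
\[
g(z)=(\pi\alpha)^{-1/2}e^{-|z|^2/\alpha}\qquad\text{or}\qquad g(z)=(\pi\alpha)^{-1/2}e^{-(\Re z)^2/\alpha}.
\]
The first is the kernel of \cite{SWZ}. The second keeps only the real part of the reassignment rule, as in \cite{OMP}, and we call it the \emph{real rule}. Both are positive, even and smooth, and satisfy
\begin{equation}\label{eq:g}
g(z)+|\nabla g(z)|\le C(1+|\Re z|)^{-4}.
\end{equation}

Take finitely many windows $h_k$ and weights $\nu_k>0$, and write $S_k=S_X^{(h_k)}(\xi)$. One may average the complex values, as in \cite{DWW}, or their moduli, or their powers:
\[
\mathcal C=\sum_k\nu_kS_k,\qquad \mathcal M_p=\sum_k\nu_k|S_k|^p\quad(p=1,2).
\]
For a clean tone $X=e_{\xi_0}$ and $I=\RR$, we have $S_k=h_k(0)g(\xi-\xi_0)$. We therefore call
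\[
\mathcal G_p=\sum_k\nu_k|h_k(0)|^p
\]
the \emph{gain}. Replacing $h_k$ by $-h_k$ changes the sign of $S_k$. The response of $\mathcal C$ to a tone is largest when all $h_k(0)\ge0$, and its gain is then $\mathcal G_1$.

\section{Complex Gaussian quotients and the SST integrand}\label{sec:quot}

Let $Z=(Z_1,Z_2)$ have density $\pi^{-2}e^{-|z|^2}$ on $\CC^2$. Put $Z^\sigma=(Z_1,\sigma Z_2)$, where $0\le\sigma\le B$. The quotient $Z_2/Z_1$ has a finite mean but infinite variance \cite{SWZ}, so our stability estimate is stated in $L^1$.

\begin{lemma}[Stability]\label{lem:stab}
Let $x=(v,w)$ and $x'$ be in $\CC^2$, and let $u\in\RR$.
\begin{enumerate}
\item[(i)] If $v\ne0$ and $q=w/v$, then
\[
|F_u(x')-F_u(x)|\le C\,\frac{(1+|q|)\,|x'-x|}{1+|u-\Re q|}.
\]
\item[(ii)] If $|w|\le D|v|$, then
\[
\EE|F_u(x'+Z^\sigma)-F_u(x+Z^\sigma)|\le C_D\,\frac{|x'-x|}{1+|u|}.
\]
\end{enumerate}
\end{lemma}

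A square-integrable function of $Z$ has \emph{rank at least $n$} if it is orthogonal to all polynomials of degree less than $n$ in the four real coordinates of $Z$. Let $\varpi(dq)=\frac2\pi(1+|q|^2)^{-3}dq$, a probability measure on $\CC$, and define
\[
a_\sigma(u)=\int g(u-\sigma q)\,\varpi(dq),\qquad b_\sigma(u)=\int\bar q\,g(u-\sigma q)\,\varpi(dq).
\]

\begin{lemma}[Linear part]\label{lem:lin}
We have
\[
F_u(Z^\sigma)=a_\sigma(u)Z_1+b_\sigma(u)Z_2+R_{\sigma,u}(Z),
\]
where $R_{\sigma,u}$ has rank at least $3$ and
\[
\|R_{\sigma,u}(Z)\|_2\le\|F_u(Z^\sigma)\|_2\le C(1+|u|)^{-2}.
\]
The function $b_\sigma$ is odd, and for $\sigma>0$,
\[
a_\sigma(u)+\sigma^{-1}|b_\sigma(u)|+|a_\sigma'(u)|+|b_\sigma'(u)|\le C(1+|u|)^{-3}.
\]
\end{lemma}

\section{Mathematical model for the multitaper analysis}\label{sec:model}

The following assumption is in force except in Proposition~\ref{prop:real}.

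\begin{assumption}\label{as:noise}
$X=f+\Phi$, where $f$ is a bounded function acting by $f(\varphi)=\int f\varphi$, and $\Phi$ is proper complex white noise. That is, $\Phi$ is a complex-linear centred Gaussian process on $L^2(\RR)$ with $\EE\Phi(\varphi)\overline{\Phi(\chi)}=\int\varphi\bar\chi$ and $\EE\Phi(\varphi)\Phi(\chi)=0$. The \emph{null case} is $f=0$.
\end{assumption}

Since $\int hh'=0$, the vector
\[
Z(\eta)=\big(\Phi(he_{-\eta}),\,i\Phi(\tilde he_{-\eta})\big)
\]
has the law of $Z$, and the noise part of $(V,W)$ is $Z^\sigma(\eta)$. The signal part is square integrable in $\eta$. Hence \eqref{eq:sst} converges absolutely almost surely, by Lemma~\ref{lem:lin} and Lemma~\ref{lem:stab}(ii) with $x=0$.

To measure the height of a window, let $\env_h=(h^2+\tilde h^2)^{1/2}$ and
\[
m(h)=\max_{0\le j\le2}\ \sup_{|s|\le1}|h^{(j)}(s)|+\Big\|\frac{\env_h}{1+|s|}\Big\|_2+\|\env_h\|_3^3.
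\]
For example, the dilates $\tau^{-1/2}h(\cdot/\tau)$, $\tau\ge1$, of a fixed window have $m\asymp\tau^{-1/2}$.

\begin{assumption}\label{as:win}
Every $h_k$ has bandwidth at most $B$, and for given $D\ge1$ and $p\in\{1,2\}$,
\[
\sum_k\nu_k\,m(h_k)^p\le D^p\,\mathcal G_p .
\]
\end{assumption}

This says that, on average, the windows are about as high at their centre as elsewhere. It does not require orthogonality, and individual windows may vanish at $0$. It excludes large families with disjoint supports when the weights are spread evenly relative to the heights. Such windows do have independent SSTs, but at most one of them contributes to the gain.

Our main example is built from the orthonormal Hermite functions $\psi_k$, where $\psi_0(x)=\pi^{-1/4}e^{-x^2/2}$:
\begin{equation}\label{eq:herm}
h_k(s)=T^{-1/2}\psi_k(s/T),\qquad 0\le k<K,\qquad T=\frac{\sqrt{2K}}{2\pi B}.
\end{equation}
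Their spectra essentially fill $[-B,B]$. As in Thomson's method at a fixed frequency resolution, more windows are obtained by using a longer record.

\begin{lemma}\label{lem:ex}
With equal weights, the windows \eqref{eq:herm} satisfy Assumption~\ref{as:win} for $p=1,2$ and all $K\ge1$, with $D$ depending only on $B$.
\end{lemma}

\section{Statistical analysis of the multitaper SST}\label{sec:main}

\subsection{The statistical behavior of one window}

Define
\[
\mathsf a(s)=\int_Ia_\sigma(\xi-\eta)e_{-\eta}(s)\,d\eta,\qquad
\mathsf b(s)=\int_Ib_\sigma(\xi-\eta)e_{-\eta}(s)\,d\eta,
\]
and $\ell_h=h\,\mathsf a+i\tilde h\,\mathsf b$.

\begin{prop}[Null case]\label{prop:null}
We have $S_\Phi^{(h)}(\xi)=\Phi(\ell_h)+N_h$, where $N_h$ is centred and uncorrelated with every linear functional of $\Phi$. Moreover, $\EE|S_\Phi^{(h)}(\xi)|^2\le Cm(h)^2$.
\end{prop}

The next result is the heart of the lower bound. One short burst produces a response proportional to $h(0)$, just as a sustained tone does, however long the window is.

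\begin{prop}[Response to a burst]\label{prop:burst}
Given $D\ge1$, there are $c,d>0$ and a bounded function $\phi$ supported in $[-1,1]$, all depending only on $(g,B,D)$, with the following property. If $I\supset[\xi-d,\xi+d]$, $\sigma\le B$ and $m(h)\le D|h(0)|$, then
\[
\big|\EE S^{(h)}_{z\phi e_\xi+\Phi}(\xi)\big|\ge c\,z\,|h(0)|\qquad\text{for all }z>0.
\]
\end{prop}

\subsection{A lower bound for any number of windows}

\begin{thm}[Noise floor]\label{thm:floor}
There are $c,d>0$, depending only on $(g,B,D)$, such that the following holds in the null case whenever Assumption~\ref{as:win} holds and $I\supset[\xi-d,\xi+d]$.
\begin{enumerate}
\item[(i)] $\Var\mathcal M_p\ge c\,\mathcal G_p^2$ and $\EE\mathcal M_p\le c^{-1}\mathcal G_p$. In particular,
\[
\Var\mathcal M_p\ge c^3(\EE\mathcal M_p)^2 .
\]
\item[(ii)] If $p=1$ and all $h_k(0)\ge0$, then $\Var\mathcal C\ge c\,\mathcal G_1^2$.
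\item[(iii)] In the situation of (ii), with the real rule and $I=\RR$, we have for every $0<\alpha\le1$
\[
\Var\mathcal C\ge\frac{\mathcal G_1^2}{\max\{24D,\ 8\pi B\sqrt D\}}.
\]
\end{enumerate}
\end{thm}

The number of windows does not enter these bounds. For the windows \eqref{eq:herm} with equal weights, independence would give $\Var\mathcal M_1\le C\mathcal G_1^2/K$. The true order is $\mathcal G_1^2$, since Proposition~\ref{prop:null} and Minkowski's inequality give the matching upper bound.

\subsection{The limit for Hermite windows}

For the windows \eqref{eq:herm}, put $\lambda_k=B\sqrt{(k+1/2)/K}$ and
\[
\mathcal C_K(\xi)=\sum_{k<K}h_k(0)S_k,\qquad \mathcal P_K(\xi)=\sum_{k<K}|S_k|^2 .
\]
Both statistics have gain $\sum_kh_k(0)^2$. For $|\lambda|\le B$ define
\begin{align*}
\kappa_\lambda(u)&=\int(1-\sqrt2\,\bar q)\,g\Big(u-\frac{\lambda q}{\sqrt2}\Big)\varpi(dq),\\
\theta_\lambda(s)&=e_\lambda(s)\int_I\kappa_\lambda(\xi-\eta)e_{-\eta}(s)\,d\eta,\qquad U(\lambda)=\Phi(\theta_\lambda).
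\end{align*}
Thus $U$ is a Gaussian process that does not depend on $K$.

\begin{thm}[Limit law]\label{thm:limit}
Fix $g$, $B$, $I$ and $\xi$, and consider the null case. As $K\to\infty$, the gain $\sum_kh_k(0)^2$ tends to $2B$, and the following hold.
\begin{enumerate}
\item[(i)] $\mathcal C_K(\xi)\to\int_{-B}^BU(\lambda)\,d\lambda$ in $L^2$. The limit is a proper complex Gaussian variable with positive variance.
\item[(ii)] $\EE\mathcal P_K(\xi)\le C$, and
\[
\mathcal P_K(\xi)-\EE\mathcal P_K(\xi)\to\mathcal Q-\EE\mathcal Q\quad\text{in }L^1,\qquad \mathcal Q=\int_{-B}^B|U(\lambda)|^2d\lambda .
\]
The law of $\mathcal Q$ has no atoms, and $\Var\mathcal Q=\iint|\langle\theta_\lambda,\theta_{\lambda'}\rangle|^2d\lambda\,d\lambda'>0$.
\item[(iii)] If $j,k$ are even, $\lambda_j\to\lambda>0$, $\lambda_k\to\lambda'>0$ and $\lambda\ne\lambda'$, then
\[
\frac{\EE S_j\overline{S_k}}{h_j(0)h_k(0)}\to\frac14\big\langle\theta_\lambda+\theta_{-\lambda},\ \theta_{\lambda'}+\theta_{-\lambda'}\big\rangle .
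\]
If $\lambda'$ is close enough to $\lambda$, the correlation of $S_j$ and $S_k$ stays bounded away from zero.
\end{enumerate}
\end{thm}

When $|j-k|\ge3$, the pairs $(V(\eta),W(\eta))$ for $h_j$ and $h_k$ are exactly independent at each $\eta$. Part (iii) shows that the SSTs need not even be asymptotically uncorrelated. When $I=\RR$, the limit in (i) is an ordinary STFT coefficient of the noise, taken with the fixed function $e_\xi\int\theta_\lambda\,d\lambda$ in place of the window. Averaging removes the nonlinear part of the noise and leaves this linear part.

\begin{remark}
The floor is not produced by the smoothing kernel. For the real rule, integrating out $\Im q$ shows that $\kappa_\lambda$ is the convolution of $g|_\RR$ with
\[
\frac{3\sqrt2}{4|\lambda|}\Big(1-\frac{2u}{\lambda}\Big)\Big(1+\frac{2u^2}{\lambda^2}\Big)^{-5/2}\qquad(\lambda\neq0),
\]
which does not depend on $\alpha$.
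\end{remark}

\section{An application -- oscillatory component detection with many windows}\label{sec:test}

The Fisher-SST test of \cite{SWZ} rejects $f=0$ when the largest SST magnitude on a frequency grid is large. In the simulation reported there, with one window, it is more powerful than its STFT counterpart. We compare the multitaper versions of the two tests.

Use the windows \eqref{eq:herm}, with $g$, $B$ and $I$ fixed. Fix a level $\gamma\in(0,1)$, a finite grid $\Xi$ and $\xi_0\in\Xi$. The alternative is $f=A_Ke_{\xi_0}$ with $A_K>0$. Let $V_k$ be the STFT with window $h_k$.

\begin{thm}\label{thm:test}
\begin{enumerate}
\item[(i)] Consider any sequence of tests of level at most $\gamma$ that reject when $\max_{\xi\in\Xi}\mathcal P_K(\xi)$ exceeds a deterministic threshold. If $A_K=o(K^{-1/6})$, their power is at most $\gamma+o(1)$. The same holds for $\max_{\xi\in\Xi}|\mathcal C_K(\xi)|$.
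\item[(ii)] The test that rejects when
\[
\max_{\xi\in\Xi}\sum_{k<K}|V_k(\xi)|^2>K+\sqrt{|\Xi|K/\gamma}
\]
has level at most $\gamma$. If $K^{1/4}A_K\to\infty$, its power tends to $1$.
\end{enumerate}
\end{thm}

The grid may be $\{\xi_0\}$, so the loss occurs even when the frequency is known. We do not claim that the exponent $1/6$ is optimal.

\section{Discussion and conclusion}\label{sec:disc}

Orthogonality makes STFT coefficients independent at a common frequency, but SST adds coefficients from different frequencies coherently. Under Assumption~\ref{as:win}, the SSTs therefore share a response to the noise near the centre of the window, and averaging cannot remove it.

\subsection{Relationship with energy reassignment}

The floor comes from moving complex coefficients. It disappears if one moves energy along the frequency axis, which is closer to the method of \cite{XF}.

\begin{prop}\label{prop:energy}
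For the windows \eqref{eq:herm} in the null case, with $g,B,I,\xi$ fixed, let
\[
\mathcal R_K=\frac1K\sum_{k<K}\int_I|V_k(\eta)|^2\,g\Big(\xi-\eta-\frac{W_k(\eta)}{V_k(\eta)}\Big)d\eta .
\]
Then $\Var\mathcal R_K/(\EE\mathcal R_K)^2=O(K^{-1}\log K)$.
\end{prop}

\subsection{Real-valued noise}

For real noise the STFT is improper near frequency zero \cite{SWZ}. The null results persist, in the following sense, when that region is left out of the integral.

\begin{prop}\label{prop:real}
Real white noise $\Phi_\RR$ can be coupled with $\Phi$ so that the following hold.
\begin{enumerate}
\item[(i)] If $\hat h$ is supported in $[-b,b]$ and $I\subset[b,\infty)$, then $S^{(h)}_{\Phi_\RR}=S^{(h)}_\Phi$.
\item[(ii)] For the windows \eqref{eq:herm} and $I\subset[2B,\infty)$, we have $\EE|S^{(h_k)}_{\Phi_\RR}(\xi)-S^{(h_k)}_\Phi(\xi)|\le Ce^{-cK}$.
\end{enumerate}
\end{prop}

In case (i), Theorem~\ref{thm:floor}(i) and (ii) hold unchanged. In case (ii), the limits in Theorem~\ref{thm:limit}(i) and (ii) hold in probability, with the same centring constants.

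\subsection{Future work}

We have not treated colored noise, real noise integrated down to frequency zero, or the data-dependent sign changes used in ConceFT. Nor have we treated families whose bandwidth grows with $K$, such as undilated Hermite functions. Our results allow a gain by a constant factor from a few windows, as is seen in practice \cite{DWW}. Finding the best such factor remains open.

\appendix

\section{Proofs for Section~\ref{sec:quot}}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By \eqref{eq:g},
\[
|g(y)-g(z)|\le\frac{C|y-z|}{1+|\Re z|}\qquad(y,z\in\CC).
\]
Indeed, use the gradient bound if $|y-z|\le(1+|\Re z|)/2$, and the boundedness of $g$ otherwise. Write $x'=(v',w')$. If $v'=0$, then (i) follows directly from \eqref{eq:g}. Otherwise put $q'=w'/v'$. Then (i) follows from the identities
\begin{align*}
F_u(x')-F_u(x)&=(v'-v)g(u-q)+v'\big(g(u-q')-g(u-q)\big),\\
v'(q'-q)&=(w'-w)-q(v'-v).
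\end{align*}

For (ii), let $Q=(w+\sigma Z_2)/(v+Z_1)$. Since $|w|\le D|v+Z_1|+D|Z_1|$,
\[
|Q|\le D+\frac{D|Z_1|+B|Z_2|}{|v+Z_1|}.
\]
The density of $Z_1$ is at most $1/\pi$, so $\PP(|Z_2|>y|v+Z_1|)\le y^{-2}$. For $y\ge3$, the event $|Z_1|>y|v+Z_1|$ forces $|v+Z_1|\le|v|/(y-1)$, and hence $|Z_1|\ge|v|/2$. Its probability is at most $|v|^2e^{-|v|^2/4}(y-1)^{-2}\le Cy^{-2}$. Thus $\PP(|Q|>y)\le C_Dy^{-2}$ for all $y>0$. Splitting at $|Q|=(1+|u|)/2$ gives
\[
\EE\frac{1+|Q|}{1+|u-\Re Q|}\le\frac{2\,\EE(1+|Q|)}{1+|u|}+\EE\Big[1+|Q|;\,|Q|>\frac{1+|u|}2\Big]\le\frac{C_D}{1+|u|}.
\]
Now apply (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
The substitution $z_2=qz_1$ has Jacobian $|z_1|^2$, so
\[
\EE\big[|Z_1|^2\varphi(Z_2/Z_1)\big]=\pi^{-2}\iint|z_1|^4e^{-|z_1|^2(1+|q|^2)}\varphi(q)\,dz_1\,dq=\int\varphi\,d\varpi .
\]
Therefore $\EE F_u(Z^\sigma)\overline{Z_1}=a_\sigma(u)$ and $\EE F_u(Z^\sigma)\overline{Z_2}=b_\sigma(u)$. Since $F_u(ix)=iF_u(x)$, the variable $F_u(Z^\sigma)$ is orthogonal to $\overline{Z_1}$, to $\overline{Z_2}$ and to all even polynomials. This proves the decomposition.

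The remaining bounds come from splitting each integral at $|\sigma q|=(1+|u|)/2$. On the inner region we use \eqref{eq:g}. On the outer region we use
\[
\varpi(|q|>y)=(1+y^2)^{-2},\qquad\int_{|q|>y}|q|\,d\varpi\le Cy^{-3}.
\]
This bounds $\|F_u(Z^\sigma)\|_2^2=\int g(u-\sigma q)^2d\varpi$, as well as $a_\sigma$, $a'_\sigma$ and $b'_\sigma$. To gain the factor $\sigma$, first write $b_\sigma(u)=\int\bar q\,(g(u-\sigma q)-g(u))\,d\varpi$, and use $\int|q|^2d\varpi=1$ on the inner region. Finally, $b_\sigma$ is odd because $g$ and $\varpi$ are even.
\end{proof}

\section{Proof of the lower bound}

We use the multivariate Gebelein inequality, which follows from the bound on second quantization operators \cite[Chapter 4]{Janson}. Let $Z,Z'$ be jointly proper standard Gaussian vectors in $\CC^2$, and let $\rho\le1$ be the operator norm of their cross-covariance. If $R,R'$ have rank at least $n$, then $|\EE R(Z)\overline{R'(Z')}|\le\rho^n\|R\|_2\|R'\|_2$.

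For windows $h_j,h_k$, write $Z^j(\eta),Z^k(\eta)$ for their noise vectors and $\env_j,\env_k$ for their envelopes. Let $\rho_{jk}(\eta-\eta')$ be the norm of the cross-covariance of $Z^j(\eta)$ and $Z^k(\eta')$. Up to multiplication by fixed diagonal unitary matrices, this matrix consists of the Fourier transforms of $h_jh_k$, $h_j\tilde h_k$, $\tilde h_jh_k$ and $\tilde h_j\tilde h_k$. Hence $\rho_{jk}$ is even, and the Hausdorff--Young inequality gives
\begin{equation}\label{eq:HY}
\|\rho_{jk}\|_r\le4\|\env_j\|_{2r'}\|\env_k\|_{2r'}\qquad(r\ge2,\ 1/r+1/r'=1).
\end{equation}
If $R_\eta,R'_\eta$ have rank at least $n$, the inequalities of Gebelein and Young give
\begin{multline}\label{eq:cov}
\Big|\EE\int_IR_\eta(Z^j(\eta))\,d\eta\ \overline{\int_IR'_\eta(Z^k(\eta))\,d\eta}\Big|\\
\le\|\rho_{jk}\|_n^n\Big(\int_I\|R_\eta\|_2^2\,d\eta\int_I\|R'_\eta\|_2^2\,d\eta\Big)^{1/2}.
\end{multline}

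\begin{proof}[Proof of Proposition~\ref{prop:null}]
Integrate the decomposition in Lemma~\ref{lem:lin}. The linear terms give $\Phi(\ell_h)$. The remainder $N_h=\int_IR_{\sigma,\xi-\eta}(Z(\eta))\,d\eta$ lies in the sum of the Wiener chaoses of order at least three. By \eqref{eq:cov} and \eqref{eq:HY} with $n=r=3$, we have $\EE|N_h|^2\le C\|\env_h\|_3^6$. Lemma~\ref{lem:lin} and one integration by parts give
\begin{equation}\label{eq:ab}
|\mathsf a(s)|+|\mathsf b(s)|\le\frac{C}{1+|s|},\qquad|\ell_h(s)|\le\frac{C\env_h(s)}{1+|s|}.
\end{equation}
Thus $\|\ell_h\|_2\le Cm(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:burst}]
We may assume $h(0)>0$. Let $0<\epsilon\le1/2$ and $d\ge1$, and put $\phi(s)=\epsilon^{-1}(1-|s|/\epsilon)_+$. Its transform $\hat\phi(u)=(\sin(\pi\epsilon u)/\pi\epsilon u)^2$ is even and nonnegative, and is at least $1/3$ on $[-1,1]$.

\emph{Step 1: freezing the window.} With $u=\xi-\eta$, the contribution of $\phi e_\xi$ to $(V,W)$ is
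\[
y(u)=\Big(\int h\phi e_u,\ \frac i{2\pi}\int h'\phi e_u\Big).
\]
Let $x(u)=\hat\phi(u)\mathbf 1_{|u|\le d}\,\big(h(0),\frac i{2\pi}h'(0)\big)$. By Plancherel's theorem and the mean value theorem,
\[
\|y-x\|_2\le Cm(h)\big(\|s\phi\|_2+\|\hat\phi\mathbf 1_{|u|>d}\|_2\big)\le CDh(0)\big(\epsilon^{1/2}+\epsilon^{-2}d^{-3/2}\big).
\]
Apply Lemma~\ref{lem:stab}(ii) at the point $zx(u)$, and then the Cauchy--Schwarz inequality in $u$. Since $\EE F_u(Z^\sigma)=0$, we obtain
\begin{equation}\label{eq:freeze}
\Big|\EE S^{(h)}_{z\phi e_\xi+\Phi}(\xi)-\int_{-d}^d\EE F_u(zx(u)+Z^\sigma)\,du\Big|\le C_Dzh(0)\big(\epsilon^{1/2}+\epsilon^{-2}d^{-3/2}\big).
\end{equation}

\emph{Step 2: positivity.} Fix $u\in[0,d]$ and write $zx(u)=zx(-u)=(v_0,w_0)$. Then $v_0\ge0$ and $|w_0|\le Dv_0$. Put
\[
\Gamma(v)=\EE\Big[g\Big(u-\frac{w_0+\sigma Z_2}v\Big)+g\Big(-u-\frac{w_0+\sigma Z_2}v\Big)\Big].
\]
The contributions of $u$ and $-u$ to the integral in \eqref{eq:freeze} add up to $\EE[(v_0+Z_1)\Gamma(v_0+Z_1)]$. Since $g$ is even, so is $\Gamma$. Symmetrizing under $v\mapsto-v$ gives
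\[
\Re\,\EE[(v_0+Z_1)\Gamma(v_0+Z_1)]=\int\Gamma(v)\,\Re v\,\tanh(2v_0\Re v)\,P(dv)\ge0,
\]
where $P$ is the equal mixture of the laws of $\pm v_0+Z_1$. The same identity with $\Gamma=1$ shows that $\int\Re v\tanh(2v_0\Re v)\,dP=v_0$.

\emph{Step 3: a quantitative bound.} Let $u\le1$ and $r_0=\max\{1,v_0\}/2$. For $|v|<r_0$,
\[
\Re v\tanh(2v_0\Re v)\le\min\{r_0,\,2v_0r_0^2\}\le v_0/2.
\]
So the integral of this function over $|v|\ge r_0$ is at least $v_0/2$. If $|v|\ge r_0$ and $|Z_2|\le1$, then $|(w_0+\sigma Z_2)/v|\le2(D+B)$. Hence $\Gamma(v)\ge c_1$ for $|v|\ge r_0$, where $c_1>0$ depends only on $(g,B,D)$. Also $v_0\ge zh(0)/3$.

By Steps 2 and 3, the integral in \eqref{eq:freeze} has real part at least $c_1zh(0)/6$. Choose $\epsilon$, and then $d$, so that the right side of \eqref{eq:freeze} is at most half of this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(i) Proposition~\ref{prop:null} and Assumption~\ref{as:win} give $\EE\mathcal M_p\le CD^p\mathcal G_p$. The windows with $m(h_k)>2D|h_k(0)|$ contribute at most
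\[
(2D)^{-p}\sum_k\nu_km(h_k)^p\le\mathcal G_p/2
\]
to the gain. Apply Proposition~\ref{prop:burst}, with $2D$ in place of $D$, to all the other windows. Let $\EE_z$ denote expectation when $X=z\phi e_\xi+\Phi$. Jensen's inequality gives
\[
\EE_z\mathcal M_p\ge\sum_k\nu_k|\EE_zS_k|^p\ge(cz)^p\mathcal G_p/2 .
\]
Choose $z=z(g,B,D)$ so that $\EE_z\mathcal M_p-\EE\mathcal M_p\ge\mathcal G_p$. By the Cameron--Martin formula, the shifted law has density
\[
\Lambda=\exp\big(2z\Re\,\Phi(\phi e_{-\xi})-z^2\|\phi\|_2^2\big),\qquad\EE\Lambda^2=e^{2z^2\|\phi\|_2^2}.
\]
Therefore $\mathcal G_p\le\Cov(\mathcal M_p,\Lambda)\le e^{z^2\|\phi\|_2^2}(\Var\mathcal M_p)^{1/2}$.

(ii) Put $\ell=e_\xi\sum_k\nu_k\ell_{h_k}$. By Proposition~\ref{prop:null}, $\Var\mathcal C\ge\|\ell\|_2^2$. By Lemma~\ref{lem:lin}, the functions $e_\xi\mathsf a$ and $e_\xi\mathsf b/\sigma$ and their first derivatives are bounded by $C$. As $\tilde h=h'/(2\pi\sigma)$, the function $e_\xi\ell_h$ has Lipschitz constant at most $Cm(h)$ on $[-1,1]$. So $\ell$ has Lipschitz constant at most $CD\mathcal G_1$ there.

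Next, $\mathsf a(0)\ge\int_{-1}^1a_\sigma\ge c_0$, where $c_0=c_0(g,B)>0$. Since $b_\sigma$ is odd, $|\mathsf b(0)|\le C\sigma d^{-2}$. For large $d$, it follows that
\[
\Re\,\ell(0)\ge(c_0-CDd^{-2})\mathcal G_1\ge c_0\mathcal G_1/2 .
\]
Together with the Lipschitz bound, this gives $\|\ell\|_2^2\ge c\,\mathcal G_1^2/D$.

(iii) Let $Y$ have the law of $\Re q$ under $\varpi$, so that $Y$ is symmetric and $\EE Y^2=1/2$. For the real rule, $a_\sigma(u)=\EE g(u-\sigma Y)$ and $b_\sigma(u)=\EE Yg(u-\sigma Y)$. With $I=\RR$ this gives
\[
e_\xi(s)\ell_h(s)=e^{-\pi^2\alpha s^2}\,\EE\Big[h(s)\cos(2\pi\sigma sY)-h'(s)\frac{Y\sin(2\pi\sigma sY)}{2\pi\sigma}\Big].
\]
For $|s|\le1$, the expectation differs from $h(0)$ by at most $m(h)(\frac32|s|+\pi^2B^2s^2)$. Let $s_0=1/\max\{6D,2\pi B\sqrt D\}\le1/6$. Summing over the windows, we get $\ell(s)\ge\frac12\mathcal G_1e^{-\pi^2/36}$ for $|s|\le s_0$ and $\alpha\le1$. Since $e^{-\pi^2/18}>1/2$, we conclude that $\|\ell\|_2^2\ge s_0\mathcal G_1^2/4$.
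\end{proof}

\section{Technical lemmas for Hermite windows}

We use the following classical facts; see \cite{AW} and \cite[Sections 1.1 and 1.5]{Than}. With $n=2k+1$,
\[
\psi_k''=(x^2-n)\psi_k,\qquad\psi_k'=\sqrt{\tfrac k2}\,\psi_{k-1}-\sqrt{\tfrac{k+1}2}\,\psi_{k+1},
\]
and $\|x\psi_k\|_2^2=\|\psi'_k\|_2^2=n/2$. Also $\int\psi_k(x)e^{-ixy}dx=\sqrt{2\pi}(-i)^k\psi_k(y)$, and
\begin{equation}\label{eq:AW}
|\psi_k(x)|\le C(n^{1/3}+|x^2-n|)^{-1/4},\qquad|\psi_k(x)|\le Ce^{-cx^2}\ \text{ if }x^2\ge2n .
\end{equation}
Finally, $\psi_k(0)\neq0$ for even $k$, and as $k\to\infty$,
\begin{equation}\label{eq:zero}
\big(\psi_k(0),\,n^{-1/2}\psi_k'(0)\big)=\sqrt{2/\pi}\;n^{-1/4}(1+o(1))\Big(\cos\frac{k\pi}2,\ \sin\frac{k\pi}2\Big).
\end{equation}

For the windows \eqref{eq:herm}, put $\tau_k=T\sqrt{2k+1}=K\lambda_k/(\pi B^2)$. The bandwidth of $h_k$ is $\sigma_k=\lambda_k/\sqrt2$, and
\begin{equation}\label{eq:ode}
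h_k''=-4\pi^2\lambda_k^2\,(1-s^2/\tau_k^2)\,h_k .
\end{equation}
We have $\env_k\le C(|h_{k-1}|+|h_k|+|h_{k+1}|)$, where the same $T$ is used throughout and $h_{-1}=0$. Thus \eqref{eq:AW} gives
\begin{equation}\label{eq:env}
\begin{gathered}
\env_k(s)\le C\tau_k^{-1/2}\ \ (|s|\le\tau_k/4),\qquad\|\env_k\|_r\le C_r\tau_k^{1/r-1/2}\ \ (1\le r<4),\\
\|\env_k\|_4^4\le C\tau_k^{-1}\log(K+1),\qquad\|\env_k\|_\infty^2\le CK^{-1/2}(k+1)^{-1/6}.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\sum_{k<\delta K}\tau_k^{-1}\le C\sqrt\delta\qquad(1/K\le\delta\le1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
By \eqref{eq:ode}, \eqref{eq:env} and $\|\env_k\|_2^2=2$,
\begin{equation}\label{eq:m}
m(h_k)\le C\tau_k^{-1/2}.
\end{equation}
Here the finitely many pairs $(k,K)$ with $\tau_k<4$ are absorbed in $C$. By \eqref{eq:zero}, $|h_k(0)|\ge c\tau_k^{-1/2}$ for even $k$. For odd $k$, use $\tau_k\ge\tau_{k-1}$ to compare with the preceding even index.
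\end{proof}

\begin{lemma}[Decorrelation at all lags]\label{lem:dec}
Let $\varepsilon_{jk}=\sup_y\rho_{jk}(y)$. For each $\delta>0$, we have $\varepsilon_{jk}\le C_\delta K^{-1/24}$ whenever $\delta K\le j,k<K$ and $|j-k|\ge\delta K$. Consequently $K^{-2}\sum_{j,k<K}\varepsilon_{jk}^{1/2}\to0$.
\end{lemma}

\begin{proof}
By the formula for $\psi_k'$ and Plancherel's theorem, it suffices to bound $\int\varphi\chi$ uniformly in $y\in\RR$, where $\varphi=\psi_j(\cdot-y)$ and $\chi=\psi_k$. The indices may be shifted by one, which does not affect the argument. We have
\[
(\varphi'\chi-\varphi\chi')'=P\varphi\chi,\qquad P(x)=y^2-2yx+2(k-j).
\]
Suppose $|y|\le K^{1/4}$. Since $\int P\varphi\chi=0$,
\[
\Big|\int\varphi\chi\Big|\le\frac{y^2+2|y|\,\|x\chi\|_2}{2|k-j|}\le C_\delta K^{-1/4}.
\]
Suppose $|y|>K^{1/4}$, and let $H=|y|K^{1/4}$. Integration by parts gives
\[
\int\varphi\chi=\int\varphi\chi\,\frac{H^2}{P^2+H^2}-\int(\varphi'\chi-\varphi\chi')\Big(\frac P{P^2+H^2}\Big)'.
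\]
By H\"older's inequality with exponents $2,3,6$, the first term is at most $C_\delta K^{-1/12}K^{1/24}$ in modulus. The second is at most $C\sqrt K\,|y|/H^2\le CK^{-1/4}$.

For the last assertion, note that $\varepsilon_{jk}\le1$ and that the excluded pairs make up a fraction $O(\delta)$ of all pairs.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

Write $S_k=L_k+N_k$, where $L_k=\Phi(\ell_{h_k})$. By Proposition~\ref{prop:null}, \eqref{eq:m} and \eqref{eq:sum}, we have $\EE\mathcal P_K\le C$. For the same reason, the indices $k<\delta K$ contribute $O(\sqrt\delta)$ to the gain, to $\mathcal C_K$ in $L^2$, and to $\mathcal P_K$ in $L^1$. The range $|\lambda|<B\sqrt\delta$ contributes $O(\sqrt\delta)$ to the proposed limits. We therefore fix $\delta>0$, restrict all sums to $\delta K\le k<K$, and let $\delta\to0$ at the end. Constants may depend on $\delta$, and now $\tau_k\asymp K$.

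\emph{Step 1: the linear parts.} Let $\beta_k=(2/\pi\tau_k)^{1/2}$ and $\vartheta_k(s)=2\pi\lambda_ks-k\pi/2$. By \eqref{eq:zero}, \eqref{eq:ode} and Gronwall's inequality,
\[
h_k/\beta_k-\cos\vartheta_k\to0,\qquad\tilde h_k/\beta_k+\sqrt2\sin\vartheta_k\to0,
\]
uniformly in $k$ and locally uniformly in $s$. By \eqref{eq:env}, for fixed $s_1\ge1$,
\[
K\int_{|s|>s_1}(\env_k^2+\beta_k^2)s^{-2}ds\le C(s_1^{-1}+K^{-1}).
\]
Also $\kappa_{\pm\lambda_k}=a_{\sigma_k}\mp\sqrt2\,b_{\sigma_k}$. Combining these facts with \eqref{eq:ab}, we obtain, uniformly in $k$,
\begin{equation}\label{eq:L}
\Big\|L_k-\frac{\beta_k}2\big((-i)^kU(\lambda_k)+i^kU(-\lambda_k)\big)\Big\|_2=o(K^{-1/2}).
\end{equation}

By dominated convergence, $\lambda\mapsto\theta_\lambda$ is continuous in $L^2(\RR)$, so $U$ is mean-square continuous. Furthermore,
\[
\beta_k^2/4=B^2/(2K\lambda_k)\sim\lambda_{k+1}-\lambda_k .
\]
For even $k$ we have $h_k(0)\sim(-1)^{k/2}\beta_k$, and for odd $k$ we have $h_k(0)=0$. Let $J=\{B\sqrt\delta\le|\lambda|\le B\}$. Convergence of Riemann sums now gives $\sum h_k(0)^2\to|J|$ and
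\[
\sum h_k(0)L_k\to\int_JU\ \text{ in }L^2,\qquad\sum|L_k|^2\to\int_J|U|^2\ \text{ in }L^1 .
\]
In the last sum, the cross terms carry the factor $(-1)^k$ and cancel in the limit.

\emph{Step 2: sums that are linear in $N_k$.} By \eqref{eq:HY} and \eqref{eq:env},
\begin{equation}\label{eq:52}
\int\rho_{jk}^{5/2}\le C/K .
\end{equation}
Hence \eqref{eq:cov} with $n=3$ gives
\begin{equation}\label{eq:NN}
|\EE N_j\overline{N_k}|\le C\varepsilon_{jk}^{1/2}/K .
\end{equation}
By Lemma~\ref{lem:dec}, $K^{-1/2}\sum c_kN_k\to0$ in $L^2$ for any uniformly bounded deterministic coefficients $c_k$. Taking $c_k=\sqrt Kh_k(0)$ proves the convergence in (i).

Next let $\epsilon>0$. By \eqref{eq:L}, for large $K$ we can split the indices into a bounded number of classes, according to $k$ modulo $4$ and the position of $\lambda_k$, with the following property. On each class, $\sqrt KL_k$ is within $\epsilon$ in $L^2$ of a single variable of bounded variance. Apply the preceding paragraph to the indicator of each class, and use the Cauchy--Schwarz inequality. This gives $\EE|\sum L_k\overline{N_k}|\le C\epsilon+o(1)$. Thus $\sum L_k\overline{N_k}\to0$ in $L^1$.

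\emph{Step 3: concentration of $\sum|N_k|^2$.} Let $R^{(n)}_{\sigma,u}$ be the projection of $R_{\sigma,u}$ onto the polynomials of degree at most $n$, and define $N_k^{(n)}$ accordingly. The map $\sigma\mapsto R_{\sigma,\cdot}$ is continuous from $[0,B]$ to $L^2(du\otimes\PP)$, by dominated convergence and Lemma~\ref{lem:lin}. Its range is compact, so
\[
\epsilon_n^2:=\sup_{0\le\sigma\le B}\int\|R_{\sigma,u}-R^{(n)}_{\sigma,u}\|_2^2\,du\to0 .
\]
By \eqref{eq:cov}, $\EE|N_k-N_k^{(n)}|^2\le C\epsilon_n^2/K$. Replacing $N_k$ by $N_k^{(n)}$ therefore changes $\sum|N_k|^2$ by at most $C\epsilon_n$ in $L^1$. By Lemma~\ref{lem:dec}, it remains to show, for fixed $n$, that
\begin{equation}\label{eq:four}
\big|\Cov(|N_j^{(n)}|^2,|N_k^{(n)}|^2)\big|\le C_n\varepsilon_{jk}^{1/2}K^{-2}.
\end{equation}

Expand $R^{(n)}_{\sigma,u}$ in Wick monomials in the four real coordinates. Their degrees lie between $3$ and $n$, and their coefficients are at most $C_n\omega(u)$, where $\omega(u)=(1+|u|)^{-2}$. The diagram formula \cite[Theorem 3.12]{Janson} states that the expectation of a product of Wick monomials is the sum, over pairings with no pair inside a monomial, of the products of the covariances of the pairs. So the left side of \eqref{eq:four} is bounded by a sum, with a number of terms depending only on $n$, of expressions
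\[
C_n\int_{\RR^4}\prod_{l=1}^4\omega(u_l)\prod_{\text{edges }ll'}\rho_{k_lk_{l'}}(u_l-u_{l'})\,du .
\]
Here $k_1=k_2=j$ and $k_3=k_4=k$. The multigraph on $\{1,2,3,4\}$ has no loops, and all its degrees are at least $3$. Some edge joins $\{1,2\}$ to $\{3,4\}$, because the other diagrams cancel in the covariance.

Let $\rho=\max\{\rho_{jj},\rho_{jk},\rho_{kk}\}$ and $x_l=\max_{l'\ne l}\rho(u_l-u_{l'})\le1$. Bound one joining edge by $\varepsilon_{jk}^{1/2}\rho^{1/2}$. Each vertex then retains weighted degree at least $5/2$. Since $\rho(u_l-u_{l'})\le\sqrt{x_lx_{l'}}$, the product over the edges is at most
\[
\varepsilon_{jk}^{1/2}\prod_lx_l^{5/4}\le\varepsilon_{jk}^{1/2}\sum_\varsigma\prod_l\rho(u_l-u_{\varsigma(l)})^{5/4},
\]
where $\varsigma$ runs over the maps of $\{1,2,3,4\}$ to itself with no fixed point.

Fix $\varsigma$. A vertex that is not the image of any remaining vertex can be integrated out. By \eqref{eq:52}, this costs a factor of at most $\|\omega\|_2\|\rho^{5/4}\|_2\le CK^{-1/2}$. After repeating this, only cycles of lengths $t\ge2$ remain. Each gives the trace of the $t$-th power of the operator with kernel $\sqrt{\omega(u)}\,\rho(u-u')^{5/4}\sqrt{\omega(u')}$. Its Hilbert--Schmidt norm is at most $CK^{-1/2}$, so the trace is at most $CK^{-t/2}$. Each of the four vertices thus contributes $CK^{-1/2}$. This proves \eqref{eq:four}, and with Steps 1 and 2 it proves the convergence in (ii).

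\emph{Step 4: nondegeneracy and correlations.} The function $\theta_\lambda(s)$ is bounded and continuous in $(\lambda,s)$, and
\[
\theta_\lambda(0)+\theta_{-\lambda}(0)=2\int_Ia_{|\lambda|/\sqrt2}(\xi-\eta)\,d\eta>0 .
\]
Hence $\theta_\lambda+\theta_{-\lambda}$ and $\int_{-B}^B\theta_\lambda\,d\lambda$ are nonzero in $L^2$. This completes (i).

The formula for $\Var\mathcal Q$ is the Gaussian fourth moment identity. Its integrand is continuous and positive at $(0,0)$. By the Karhunen--Lo\`eve expansion, $\mathcal Q$ is a weighted sum of independent exponential variables with at least one positive weight. So its law has no atoms, which completes (ii).

The limit in (iii) follows from \eqref{eq:L}, \eqref{eq:NN} and Lemma~\ref{lem:dec}. By continuity, it is nonzero for $\lambda'$ near $\lambda$. Finally, $\EE|S_k|^2\le Ch_k(0)^2$ for even $k$, which gives the statement about the correlation. \qed

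\section{Proofs for Sections~\ref{sec:test} and~\ref{sec:disc}}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(i) Write $A=A_K\le1$, take $K\ge2$, fix $\xi\in\Xi$, and let
\[
\Delta_k=S^{(h_k)}_{f+\Phi}(\xi)-S^{(h_k)}_\Phi(\xi).
\]
We claim that
\begin{equation}\label{eq:Delta}
\sum_{k<K}\EE|\Delta_k|^2\le C\big(A^2\log^2K+KA^6+K^{1/3}A^3+A\log K\big).
\end{equation}
The right side tends to $0$ when $A=o(K^{-1/6})$.

The tone shifts $Z^k(\eta)$ by $\mu_k(\eta)=A\big(\widehat{h_k},\,i\widehat{\tilde h_k}\big)(\eta-\xi_0)$. Since $|\widehat{h_k}(\eta)|=\sqrt{2\pi T}|\psi_k(2\pi T\eta)|$, the bound \eqref{eq:AW} gives
\[
\|\mu_k\|_1+\|\mu_k\|_2\le CA,\qquad\|\mu_k\|_3^3\le CA^3\lambda_k^{-1/2}.
\]

Put $\mathsf F(z)=F_u(z_1,\sigma z_2)$ and $\Psi(\mu)=\EE\,\mathsf F(Z+\mu)$. The function $\mathsf F$ is odd, and $|\mathsf F(z)|\le C|z_1|$. Differentiating the Gaussian density shows that $\Psi$ is smooth and odd, that its third derivatives are bounded on $|\mu|\le1$, and that $|\Psi|+|\nabla\Psi|\le C(1+|\mu|)$. These bounds are uniform in $u$ and $\sigma$. Its linear part at $0$ is given by Lemma~\ref{lem:lin}. Thus, for all $\mu=(\mu^1,\mu^2)$,
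\begin{equation}\label{eq:Psi}
|\Psi(\mu)-a_\sigma(u)\mu^1-b_\sigma(u)\mu^2|\le C|\mu|^3,\qquad|\nabla\Psi(\mu)-\nabla\Psi(0)|\le C|\mu|^{3/2}.
\end{equation}
The difference $\mathsf F(Z+\mu)-\mathsf F(Z)$ is bounded in modulus by $C(|Z_1|+|\mu|)$. By Lemma~\ref{lem:stab}(i), it is also bounded by $C(1+|Z_2/Z_1|)|\mu|$. Use the square of the first bound when $|Z_1|\le|\mu|$, and the product of the two otherwise. This gives
\begin{equation}\label{eq:diff}
\EE|\mathsf F(Z+\mu)-\mathsf F(Z)|^2\le C(|\mu|+|\mu|^2).
\end{equation}

We split $\Delta_k$ into three orthogonal parts.

\emph{The mean.} By \eqref{eq:Psi}, $\EE\Delta_k=f(\ell_{h_k})+O(\|\mu_k\|_3^3)$. By \eqref{eq:ab} and \eqref{eq:env}, $\|\ell_{h_k}\|_1\le C\tau_k^{-1/2}\log K$. Since $\sum\tau_k^{-1}\le C$ and $\sum\lambda_k^{-1}\le CK$, the means give the first two terms of \eqref{eq:Delta}.

\emph{The first chaos.} This is a sum of four integrals $\int_I\zeta(\eta)Y(\eta)\,d\eta$, where $Y$ is a coordinate of $Z^k$ or its conjugate. The coefficient $\zeta$ is a component of $\nabla\Psi(\mu_k)-\nabla\Psi(0)$ in complex coordinates. By Plancherel's theorem and \eqref{eq:Psi}, each integral has variance at most
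\[
\|\env_k\|_\infty^2\|\zeta\|_2^2\le CK^{-1/2}(k+1)^{-1/6}A^3\lambda_k^{-1/2}.
\]
The sum over $k$ is at most $CK^{1/3}A^3$.

\emph{The higher chaoses.} Apply \eqref{eq:cov} with $n=2$, together with \eqref{eq:diff}, \eqref{eq:HY} and \eqref{eq:env}. The variance is at most $CA\tau_k^{-1}\log K$, and the sum over $k$ is at most $CA\log K$. This proves \eqref{eq:Delta}.

By the Cauchy--Schwarz inequality, adding the tone changes $\mathcal P_K(\xi)$ and $\mathcal C_K(\xi)$ by $o(1)$ in $L^1$. Let $t_K$ be the threshold. For every $\epsilon>0$, the power is then at most
\[
\gamma+\sum_{\xi\in\Xi}\PP_{f=0}\big(t_K-\epsilon<\mathcal P_K(\xi)\le t_K\big)+o(1).
\]
By Theorem~\ref{thm:limit}, the distribution function of $\mathcal P_K(\xi)-\EE\mathcal P_K(\xi)$ converges to a continuous one, and hence converges uniformly. So the sum vanishes as $K\to\infty$ and then $\epsilon\to0$, whatever the thresholds are. The same argument applies to $|\mathcal C_K(\xi)|$.

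(ii) At each $\xi$, the $V_k(\xi)$ are independent proper Gaussian variables with variance $1$. Under the null, $\sum_k|V_k(\xi)|^2$ has mean $K$ and variance $K$. Under the alternative, at $\xi_0$, it has mean $K+\chi_K$ and variance $K+2\chi_K$, where
\[
\chi_K=A^2\sum_k|\widehat{h_k}(0)|^2=2\pi T^2A^2\sum_kh_k(0)^2\sim\frac{2KA^2}{\pi B}.
\]
Both assertions follow from Chebyshev's inequality and a union bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
The $k$-th integral has mean $\int_Ia_{\sigma_k}(\xi-\eta)\,d\eta$, which is bounded below uniformly in $k$ and $K$. Its integrand $|Z_1|^2g(u-\sigma_kZ_2/Z_1)$ is even in $Z$, so it has rank at least $2$ after centring. It is at most $C|Z|^2(1+|u|)^{-2}$, because either $|\sigma_kZ_2/Z_1|\le(1+|u|)/2$ or $|Z_1|\le2B|Z_2|/(1+|u|)$. By \eqref{eq:cov}, \eqref{eq:HY} and \eqref{eq:env}, the integral has variance at most $C\tau_k^{-1}\log(K+1)$. Minkowski's inequality and $K^{-1}\sum_k\tau_k^{-1/2}\le CK^{-1/2}$ finish the proof.
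\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Extend $\Phi_\RR$ complex-linearly. Its pseudocovariance $\int\varphi\chi$ vanishes when $\hat\varphi$ and $\hat\chi$ are both supported in $(-\infty,0]$. So we may let $\Phi$ equal $\Phi_\RR$ on that subspace, and extend it independently to the orthogonal complement. In case (i), $he_{-\eta}$ and $h'e_{-\eta}$ lie in the subspace for all $\eta\in I$, so the two SSTs coincide.

In case (ii), the difference of the two pairs $(V_k(\eta),W_k(\eta))$ is a centred Gaussian vector. By \eqref{eq:AW}, its second moment is
\[
2\int_\eta^\infty(1+y^2)|\widehat{h_k}(y)|^2dy\le Ce^{-cK\eta^2}\qquad(\eta\ge2B).
\]
Apply Lemma~\ref{lem:stab}(i), and then H\"older's inequality with exponents $3/2$ and $3$, using $\EE|Z_2/Z_1|^{3/2}<\infty$. Integrating over $\eta\ge2B$ gives the claim.
\end{proof}

\end{document}
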